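\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ts}{\theta^\star}
\newcommand{\hth}{\widehat\theta}

\title{\Large\bf Recursive Learning Without Contiguity:\\
An Elementary Proof of Golden Ratio Weighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative model can be retrained repeatedly on a weighted combination of
fresh real data and samples from its predecessor. He, Xu and Cheng found the
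limiting error of this procedure and its optimal weight, which is the reciprocal
of the golden ratio when the two batches have equal size. We give a short,
self-contained proof of their theorem for generalized linear models. Each
observation is centered at the parameter that generated it. One convex function
then describes both the training loss and the moment generating function of the
noise, and the error recursion follows from a third-moment bound and
orthogonality. The proof needs no contiguity, central limit theorem, uniform law
of large numbers or third derivatives. The same orthogonality yields their
Gaussian and nonparametric formulas in a few lines. We also make explicit the
conditions on the parameter set that the theorem requires, and correct one
finite-sample weight.
\end{abstract}

\section{Introduction}

The output of one generative model often becomes training data for the next.
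When each generation sees only such output, estimation errors build up and the
real distribution is eventually lost. This is the \textit{model collapse} of
\citet{shumailov}. It can be avoided by accumulating all past data
\citep{gerstgrasser,dey,barzilai}, or by reusing the original data in a large
enough proportion \citep{bertrand}.

Another remedy is to collect new real data at every step \citep{alemohammad}.
\citet{he} analyze this \textit{fresh data augmentation} framework with $n$ real
observations of total weight $w$ and $m$ synthetic observations of total weight
$1-w$. With $k=n/m$, they show that the long-run error, relative to the error
from one real batch, is asymptotically
\begin{equation}\label{eq:C}
C(w,k)=\frac{w^2+k(1-w)^2}{2w-w^2},
\qquad\text{which is smallest at}\qquad
w^\star=\frac{\sqrt{k^2+4k}-k}{2}.
\end{equation}
Their main result (their Theorem~2) establishes this for generalized linear
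models (GLMs). Their Theorems~1 and~3 give finite-sample versions for Gaussian
and nonparametric estimation. Later, \citet{garg} found the golden ratio in
overparametrized linear regression, and \citet{wu} studied collapse among
interacting models.

The GLM case is the hard one, because the estimator has no closed form and the
law of each batch depends on the earlier ones. \citet{he} describe their analysis
as a weighted form of the asymptotically approximately linear expansion.
\citet{dey}, whose method is the closest earlier one, assume such an expansion
under a reference law with independent observations. They then prove a joint
central limit theorem, expand the likelihood ratio using third derivatives, and
pass to the recursive law by contiguity. This gives a limit in distribution, and
a limit for the mean squared error needs a further tail
estimate.\footnote{Our comparison with \citet{he} rests on the statements and the
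description of method in their main text. We did not have their supplementary
file.} Can the mean squared error instead be computed directly, under the law
that generates the data?

We show that it can. Our contributions are the following.
\begin{itemize}
\item[(1)] A Direct Proof for GLMs: We prove the recursion for the mean squared
error one training step at a time, using convexity, Hoeffding's inequality and
the weak law of large numbers. One moment condition on the Hessian replaces the
tail and smoothness conditions of \citet{he}.
\item[(2)] One Calculation for Three Models: The Gaussian and nonparametric
formulas reduce to scalar recursions by the same orthogonality. One completed
square gives the optimal weights.
\item[(3)] Precise Statements: The GLM theorem as printed does not specify the
parameter set. We take it to be bounded, with the true parameter in its interior,
and show that the statement fails if either condition is omitted. For unbounded
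sets we prove versions that remain true.
\end{itemize}

The error formulas are due to \citet{he}, and our tools are classical.
Localizing a likelihood estimator by convexity is familiar from \citet{fahrmeir}
and \citet{hjort}. That the noise enters a GLM likelihood linearly is exploited,
for example, by \citet{spokoiny}. \citet{barzilai} also work directly with
iterated likelihood estimators, and obtain finite-sample upper bounds under data
accumulation. What we add is a short route from these ideas to the exact
limiting risk.

Section~\ref{sec:pre} collects two elementary facts.
Section~\ref{sec:weighted} treats Gaussian estimation and GLMs, and
Section~\ref{sec:np} treats distribution functions. All proofs are in the
appendices, beginning with the main one in Appendix~\ref{app:glm}.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}

Throughout, $\rho=(1-w)^2$. We write $\|\cdot\|$ for the Euclidean or operator
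norm, $\|\cdot\|_F$ for the Frobenius norm, $\succeq$ for the semidefinite order,
and $\|Z\|_{L^q}=(\E\|Z\|^q)^{1/q}$. The data of steps $0,\dots,t$ generate the
$\sigma$-algebra $\mathcal F_t$. Given $\mathcal F_{t-1}$, the observations of
step $t$ are independent. In large-sample statements, $w$ and $t$ are fixed and
$n,m\to\infty$ with $n/m\to k\in(0,\infty)$.

\subsection{The Error Recursion}

Suppose that square-integrable errors satisfy
$\Delta_t=(1-w)\Delta_{t-1}+w\varepsilon_t+(1-w)\widetilde\varepsilon_t$, where
$\varepsilon_t$ and $\widetilde\varepsilon_t$ are independent and centered given
$\mathcal F_{t-1}$. The cross terms have mean zero, so for every quadratic form $Q$,
\begin{equation}\label{eq:orth}
\E Q(\Delta_t)=\rho\,\E Q(\Delta_{t-1})+w^2\,\E Q(\varepsilon_t)
+\rho\,\E Q(\widetilde\varepsilon_t).
\end{equation}
The next lemma solves and optimizes the recursions that result.

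\begin{lemma}\label{lem:scalar}
Let $k,\sigma>0$ and $w,\kappa\in(0,1]$, and let $s\in(0,1)$ solve
$s=(1-s)(k+\kappa s)$. If $e_t=\kappa\rho\,e_{t-1}+\sigma(w^2+k\rho)$ for
$t\ge1$, then
\[
\lim_{t\to\infty}\frac{e_t}{\sigma}=\frac{w^2+k\rho}{1-\kappa\rho}
=s+\frac{(w-s)^2}{(1-s)(1-\kappa\rho)}.
\]
Thus $w=s$ is the unique optimal weight. For $\kappa=1$ the limit is $C(w,k)$ and
$s=w^\star$.
\end{lemma}

\section{Weighted Recursive Training}\label{sec:weighted}

We start with Gaussian estimation, where \eqref{eq:orth} holds exactly. We then
turn to GLMs, where it holds up to $o(1/n)$.

\subsection{Multivariate Gaussian}

Estimation. Real data follow $N(\mu,\Sigma)$ with $\Sigma\ne0$. Let
$\widehat\mu_0$ and $\widehat\Sigma_0$ be the sample mean and unbiased sample
covariance of $n$ real observations. At step $t\ge1$, compute these two
statistics for $n$ new real observations and for $m$ draws from
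$N(\widehat\mu_{t-1},\widehat\Sigma_{t-1})$. Their averages with weights $w$ and
$1-w$ are $\widehat\mu_t$ and $\widehat\Sigma_t$.

\begin{theorem}[Theorem 1 of \citealp{he}]\label{thm:gauss}
Let $w\in(0,1]$, $n,m\ge2$ and $k=n/m$. Put $u=1-\rho$, $a=w^2/(n-1)$ and
$b=\rho/(m-1)$. As $t\to\infty$,
$\E\|\widehat\mu_t-\mu\|^2\to C(w,k)\tr(\Sigma)/n$ and
\[
\E\|\widehat\Sigma_t-\Sigma\|_F^2\to
\begin{cases}
\infty,& w\le1-\sqrt{\frac{m-1}{m+1}},\\[6pt]
(a+b)\dfrac{u(\tr\Sigma)^2+(u+2b)\tr(\Sigma^2)}{(u-2b)(u+b)},&\text{otherwise.}
\end{cases}
\]
\end{theorem}

The covariance error splits into two parts, which are multiplied at each step by
$\rho+2b$ and $\rho-b$. Collapse occurs exactly when the first factor is at least
one. Appendix~\ref{app:gauss} matches the finite limit with the form printed in
\citet{he}.

\subsection{Generalized Linear Model}

Estimation. The covariate matrix $X$ has a fixed law $\PP_X$. Given $X=x$, the
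response has density
\[
p_\theta(y\mid x)=h(y)\exp\{\theta^\top x^\top S(y)-\psi_x(\theta)\},
\qquad \psi_x(\theta)=A(x\theta),\qquad \theta\in\Theta\subset\R^d,
\]
with respect to a $\sigma$-finite measure, where $A$ is the log-partition
function. At step $t\ge1$, all covariates are drawn afresh from $\PP_X$. The $n$
real responses are generated at $\ts$, and the $m$ synthetic responses at
$\hth_{t-1}$. The estimator $\hth_t$ is a measurable minimizer over $\Theta$ of
\[
L_t(\theta)=-\frac wn\sum_{i=1}^n\log p_\theta(y_{t,i}\mid x_{t,i})
-\frac{1-w}m\sum_{i=1}^m\log p_\theta(\widetilde y_{t,i}\mid\widetilde x_{t,i}).
\]
If there is no minimizer, any measurable choice in $\Theta$ is allowed. Step $0$
uses one real batch with weight $1$. Write
\[
J_x(\theta)=\nabla^2\psi_x(\theta)=x^\top\nabla^2A(x\theta)\,x,
\qquad \Sigma_0=\E J_X(\ts).
\]

\begin{assumption}\label{ass}
The matrix $\Sigma_0$ is nonsingular. For some open ball $U\subset\Theta$
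centered at $\ts$, the function $K(x)=1+\sup_{\theta\in U}\|J_x(\theta)\|$
satisfies $\E K(X)^{3/2}<\infty$.
\end{assumption}

For $\ts$ interior to $\Theta$, this follows from Assumptions~1 and~2 of
\citet{he}. Among other things, they require that $\Sigma_0$ be nonsingular, that
$X$ be sub-Gaussian, and that $M=\sup_{\theta\in\Theta}\|\nabla^2A(X\theta)\|$
have a finite second moment. Now $K(X)\le1+\|X\|^2M$, and H\"older's inequality gives
\[
\E\big[\|X\|^3M^{3/2}\big]\le(\E\|X\|^{12})^{1/4}(\E M^2)^{3/4}<\infty.
\]

\begin{theorem}[Theorem 2 of \citealp{he}]\label{thm:glm}
Let Assumption~\ref{ass} hold, let $\Theta$ be bounded, and let $w\in[0,1]$. For
every $t\ge0$ the limit $e_t=\lim n\,\E\|\hth_t-\ts\|^2$ exists, and
\begin{equation}\label{eq:main}
e_0=\tr(\Sigma_0^{-1}),\qquad
e_t=(1-w)^2e_{t-1}+\big[w^2+k(1-w)^2\big]\tr(\Sigma_0^{-1}).
\end{equation}
As $t\to\infty$, $e_t\to C(w,k)\tr(\Sigma_0^{-1})$, where $C(0,k)=\infty$. This
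limit is uniquely minimized at $w^\star$, which equals $(\sqrt5-1)/2$ for $k=1$.
\end{theorem}

The proof rests on a separation. The curvature of $L_t$ depends only on the fresh
covariates, so the past cannot affect it. The responses enter only through one
vector $\xi_t$, which has mean zero given the past once each observation is
centered at the parameter that generated it. The new error is $1-w$ times the old
error plus $\Sigma_0^{-1}\xi_t$, up to a remainder that is negligible in $L^2$.
Squaring gives \eqref{eq:main}.

The same proof covers unbounded parameter sets such as $\R^d$, where the
estimator can fail to exist, as it does in logistic regression.

\begin{corollary}\label{cor}
Let Assumption~\ref{ass} hold, with $\Theta$ not necessarily bounded. Define
$e_t$ by \eqref{eq:main}.
\begin{itemize}
\item[(1)] There are events $\mathcal E$ with $\PP(\mathcal E^c)=O(n^{-3/2})$ on
which $L_0,\dots,L_t$ have unique minimizers, and
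$n\,\E[\|\hth_t-\ts\|^2\mathbf 1_{\mathcal E}]\to e_t$.
\item[(2)] $\sqrt n(\hth_t-\ts)$ converges in distribution to
$N\big(0,(e_t/e_0)\Sigma_0^{-1}\big)$.
\end{itemize}
\end{corollary}

Our two conditions on $\Theta$ are not stated in the main text of \citet{he}. The
next result shows that neither can be omitted, and that boundedness costs nothing
for closed convex sets. It is not used in the proof of Theorem~\ref{thm:glm}.

\begin{proposition}\label{prop}
Consider models satisfying Assumptions~1 and~2 of \citet{he}.
\begin{itemize}
\item[(1)] If $\ts$ is a boundary point of $\Theta$, then \eqref{eq:main} can fail.
\item[(2)] If $\Theta$ is unbounded, then $\E\|\hth_0-\ts\|^2$ can be infinite for
every $n$, even when $\ts$ is interior and minimizers always exist.
\item[(3)] If $\Theta$ is closed and convex, $\ts$ is interior, and for some $n$
the loss $L_0$ has a minimizer almost surely, then $\Theta$ is bounded.
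\end{itemize}
\end{proposition}

\section{Nonparametric Distribution Estimation}\label{sec:np}

Real data now have a continuous distribution function $F$ on $\R$. Let $F_0$ be
the empirical distribution function of $n$ real observations. For $t\ge1$, let
$F_t$ be the average, with weights $w$ and $1-w$, of the empirical distribution
functions of $n$ new real observations and of $m$ draws from $F_{t-1}$. We measure
the error by the expected Cram\'er--von Mises distance.

\begin{theorem}[Theorem 3 of \citealp{he}, with a corrected weight]\label{thm:np}
For $w\in(0,1]$ and $n,m\ge2$,
\[
\lim_{t\to\infty}\E\int(F_t-F)^2\,dF
=\frac16\cdot\frac{w^2/n+\rho/m}{1-\rho(1-1/m)}.
\]
The unique optimal weight is
$\big(\sqrt{(n-1)^2+4nm}-n-1\big)/(2m-2)$. It tends to $w^\star$ as
$n,m\to\infty$ with $n/m\to k$.
\end{theorem}

\begin{remark}
The limiting error and the limit $w^\star$ agree with \citet{he}, but the
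finite-sample weight printed there does not minimize this error. For $n=m=2$ it
equals $(1+\sqrt{13})/6$ and gives an error of about $0.661/12$. The weight
$(\sqrt{17}-3)/2$ above gives about $0.562/12$.
\end{remark}

\section{Conclusion and Future Work}

In all three settings, the weight \eqref{eq:C} comes from the orthogonality of new
sampling noise to inherited error. For GLMs, convexity and a third-moment bound
turn this observation into a proof. As in \citet{he}, the sample sizes in the GLM
theorem tend to infinity before the number of steps does. Our constants depend on
$t$, so exchanging the two limits would need a further argument.

\appendix

\section{Proof of Theorem~\ref{thm:glm}}\label{app:glm}

We use two textbook facts. First, $\psi_x:\R^d\to(-\infty,\infty]$ is convex. It
is smooth on $U$, where its gradient and Hessian are the mean and covariance of
$x^\top S(Y)$ under $p_\theta(\cdot\mid x)$ \citep[Chapters~1--2]{brown}. Second,
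for independent $Z_i\in[-R,R]$, \citet{hoeffding} gives
\[
\PP\Big(\Big|\sum_i a_i(Z_i-\E Z_i)\Big|>\epsilon\Big)
\le2\exp\Big(-\frac{\epsilon^2}{2R^2\sum_i a_i^2}\Big).
\]

\paragraph{Setup.}
For small $r>0$, put
\[
\omega_r(x)=\sup_{\|\theta-\ts\|\le r}\|J_x(\theta)-J_x(\ts)\|,\qquad
W_r(x)=\big(J_x(\ts)-\omega_r(x)I\big)\mathbf 1\{K(x)\le1/r\}.
\]
By dominated convergence, $\E\omega_r(X)\to0$ and $\E W_r(X)\to\Sigma_0$ as
$r\to0$. Fix $r,c>0$ such that $\E W_r(X)\succeq2cI$ and $U$ has radius greater
than $2r$. Let $B$ be the closed ball of radius $r$ about $\ts$. The function
$W_r$ is bounded, and $J_x(\theta)\succeq W_r(x)$ for $\theta\in B$.

Let $\theta_0,\theta_1,\dots$ be the estimators obtained by running the whole
procedure with $B$ in place of $\Theta$, and put $\Delta_t=\theta_t-\ts$. We return
to $\Theta$ in Step~4. The case $t=0$ is included below by reading $w=1$ and
$\theta_{-1}=\ts$ there.

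List all observations of step $t$ as $(x_i,y_i)$, each with a weight $a_i$ and a
generating parameter $\vartheta_i$. Thus $(a_i,\vartheta_i)$ is $(w/n,\ts)$ for a
real observation and $((1-w)/m,\theta_{t-1})$ for a synthetic one. We have
$\sum_i a_i=1$ and $a_{\max}=\max_i a_i=O(1/n)$. Define
\begin{gather*}
\xi_t=\sum_i a_i\big\{x_i^\top S(y_i)-\nabla\psi_{x_i}(\vartheta_i)\big\},
\qquad \bar K=\sum_i a_iK(x_i),\\
D_i(\theta)=\psi_{x_i}(\theta)-\psi_{x_i}(\vartheta_i)
-\nabla\psi_{x_i}(\vartheta_i)^\top(\theta-\vartheta_i).
\end{gather*}
The variable $\bar K\ge1$ is independent of the past, and
$\E\bar K^{3/2}\le\E K(X)^{3/2}$ by Jensen's inequality. Let $\E_t$ denote
expectation given the past and the current covariates. The form of the density gives
\begin{equation}\label{eq:two}
L_t(\theta)=\sum_i a_iD_i(\theta)-\xi_t^\top\theta+\text{const},\qquad
\log\E_t\,e^{v^\top\xi_t}=\sum_i D_i(\vartheta_i+a_iv),
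\end{equation}
and Taylor's formula gives
\begin{equation}\label{eq:D}
0\le D_i(\theta)\le\tfrac12K(x_i)\|\theta-\vartheta_i\|^2\qquad(\theta\in U).
\end{equation}

\paragraph{Step 1: Third moments.}
We show that
\begin{equation}\label{eq:L3}
\|\xi_t\|_{L^3}=O(n^{-1/2}),\qquad\|\Delta_t\|_{L^3}=O(n^{-1/2}).
\end{equation}
For a unit vector $u$, take $v=\pm ru/(a_{\max}\bar K)^{1/2}$. Then
$\|a_iv\|\le r$, so $\vartheta_i+a_iv\in U$. By \eqref{eq:two} and \eqref{eq:D},
\[
\log\E_t\,e^{v^\top\xi_t}\le\tfrac12a_{\max}\bar K\|v\|^2=r^2/2.
\]
Since $|z|^3\le6(e^z+e^{-z})$, it follows that
$\E_t|u^\top\xi_t|^3\le12e^{r^2/2}r^{-3}(a_{\max}\bar K)^{3/2}$. Taking
expectations for each coordinate vector $u$ proves the first bound.

Let $G_t$ be the event $\sum_i a_iW_r(x_i)\succeq cI$. Hoeffding's inequality,
applied to each matrix entry, shows that $\PP(G_t^c)$ is exponentially small in
$n$. On $G_t$ we have $\nabla^2L_t\succeq cI$ throughout $B$. As $\theta_t$
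minimizes $L_t$ over $B$, \eqref{eq:two} and \eqref{eq:D} give
\[
\tfrac c2\|\Delta_t\|^2\le L_t(\ts)-L_t(\theta_t)
\le\tfrac12\bar K\|\Delta_{t-1}\|^2+\|\xi_t\|\,\|\Delta_t\|\qquad\text{on }G_t.
\]
Solving this quadratic inequality, and using $\|\Delta_t\|\le r$ off $G_t$, we get
\[
\|\Delta_t\|\le(\bar K/c)^{1/2}\|\Delta_{t-1}\|+(2/c)\|\xi_t\|+r\mathbf 1_{G_t^c}.
\]
Since $\bar K$ is independent of $\Delta_{t-1}$, the second bound in
\eqref{eq:L3} follows by induction on $t$.

\paragraph{Step 2: The score equation.}
Let $\delta=n^{-1/4}$. By \eqref{eq:L3}, with probability tending to one,
$\|\Delta_{t-1}\|$ and $\|\Delta_t\|$ are at most $\delta<r$. On this event
$\nabla L_t(\theta_t)=0$, that is,
\[
\xi_t=\sum_i a_i\big\{\nabla\psi_{x_i}(\theta_t)-\nabla\psi_{x_i}(\vartheta_i)\big\}
=wH\Delta_t+(1-w)\widetilde H(\Delta_t-\Delta_{t-1}).
\]
Here $H$ and $\widetilde H$ are the averages of
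$\int_0^1J_{x_i}(\vartheta_i+s(\theta_t-\vartheta_i))\,ds$ over the real and the
synthetic batch. On the same event, each integral is within $\omega_\delta(x_i)$
of $J_{x_i}(\ts)$. Since $\E\omega_\delta(X)\to0$, Markov's inequality and the weak
law of large numbers give $H,\widetilde H\to\Sigma_0$ in probability. With
\eqref{eq:L3}, this yields
\begin{equation}\label{eq:linear}
\Delta_t=(1-w)\Delta_{t-1}+\Sigma_0^{-1}\xi_t+R_t,
\end{equation}
where $\sqrt nR_t\to0$ in probability. By \eqref{eq:L3} again, $\sqrt nR_t$ is
bounded in $L^3$. Hence $\sqrt nR_t\to0$ in $L^2$.

\paragraph{Step 3: Orthogonality.}
We have $\E_t\xi_t=0$ and $\E_t\xi_t\xi_t^\top=\sum_i a_i^2J_{x_i}(\vartheta_i)$.
The function $\mathcal I(\theta)=\E J_X(\theta)$ is bounded and continuous on $B$,
and $\theta_{t-1}\to\ts$ in probability. Therefore
\begin{equation}\label{eq:var}
n\,\E\xi_t\xi_t^\top=w^2\Sigma_0+\frac nm\,\rho\,\E\,\mathcal I(\theta_{t-1})
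\longrightarrow(w^2+k\rho)\Sigma_0.
\end{equation}
As $\xi_t$ is orthogonal to $\Delta_{t-1}$, squaring \eqref{eq:linear} gives
\[
n\,\E\|\Delta_t\|^2=\rho\,n\,\E\|\Delta_{t-1}\|^2
+(w^2+k\rho)\tr(\Sigma_0^{-1})+o(1).
\]
By induction, $n\,\E\|\Delta_t\|^2$ converges to the number $e_t$ defined by
\eqref{eq:main}.

\paragraph{Step 4: From $B$ to $\Theta$.}
Run the procedures on $B$ and on $\Theta$ with the same data for as long as their
estimates agree, and with separate draws afterwards. Let
\[
\mathcal E=\bigcap_{j=0}^t\big(G_j\cap\{\|\Delta_j\|<r\}\big).
\]
Step~1 and Markov's inequality give $\PP(\mathcal E^c)=O(n^{-3/2})$. On
$\mathcal E$, each $\theta_j$ is a strict local minimizer in $\R^d$ of the convex
function $L_j$, and so is its unique global minimizer. By induction,
$\hth_j=\theta_j$ on $\mathcal E$ for all $j\le t$. Thus
\[
\big|\,n\,\E\|\hth_t-\ts\|^2-n\,\E\|\Delta_t\|^2\,\big|
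\le n\operatorname{diam}(\Theta)^2\,\PP(\mathcal E^c)\to0.
\]
This proves \eqref{eq:main}. For $w>0$, Lemma~\ref{lem:scalar} with $\kappa=1$
gives the limit in $t$ and the optimal weight. For $w=0$ we have
$e_t=(1+kt)e_0\to\infty$. \qed

\section{Proofs of the Remaining Results}

\subsection{Proof of Lemma~\ref{lem:scalar}}

The recursion converges to its fixed point because $0\le\kappa\rho<1$. The root
$s$ exists by the intermediate value theorem. Since $k+\kappa s=s/(1-s)$,
\[
w^2+k\rho-s(1-\kappa\rho)=w^2+\frac{s(1-w)^2}{1-s}-s=\frac{(w-s)^2}{1-s}.
\]
For $\kappa=1$ the equation for $s$ is $s^2+ks-k=0$, so $s=w^\star$. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

Apply \eqref{eq:orth}, with $\varepsilon_t$ and $\widetilde\varepsilon_t$ the
deviations of the two batch statistics from their conditional means. By induction,
$\E\widehat\Sigma_t=\Sigma$. The error $e_t=\E\|\widehat\mu_t-\mu\|^2$ therefore
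satisfies $e_t=\rho e_{t-1}+(w^2/n+\rho/m)\tr\Sigma$, and Lemma~\ref{lem:scalar}
gives its limit.

The sample covariance $\widehat V$ of $\nu+1$ Gaussian vectors with covariance $V$
satisfies
$\operatorname{Cov}(\widehat V_{ij},\widehat V_{pq})=(V_{ip}V_{jq}+V_{iq}V_{jp})/\nu$
\citep[Chapter~3]{muirhead}. Summing over indices,
\[
\E\big(\tr(\widehat V-V)\big)^2=\frac{2\tr(V^2)}\nu,\qquad
\E\|\widehat V-V\|_F^2=\frac{(\tr V)^2+\tr(V^2)}\nu.
\]
For $\gamma\in\{2,-1\}$, put $Q_\gamma(V)=(\tr V)^2+\gamma\tr(V^2)$. These are, up
to scale, the classical zonal polynomials of degree two. Since $\gamma^2=\gamma+2$,
\[
\E Q_\gamma(\widehat V-V)=\gamma Q_\gamma(V)/\nu.
\]
Let $q_t=\E Q_\gamma(\widehat\Sigma_t-\Sigma)$. Unbiasedness gives
$\E Q_\gamma(\widehat\Sigma_{t-1})=Q_\gamma(\Sigma)+q_{t-1}$, so \eqref{eq:orth} reads
\[
q_t=(\rho+\gamma b)\,q_{t-1}+\gamma(a+b)Q_\gamma(\Sigma).
\]
The multiplier $\rho+\gamma b$ is nonnegative. If it is less than one, then
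$q_t\to\gamma(a+b)Q_\gamma(\Sigma)/(u-\gamma b)$. This always holds for
$\gamma=-1$. For $\gamma=2$ the multiplier is $\rho(m+1)/(m-1)$. It is at least
one exactly when $w\le1-\sqrt{(m-1)/(m+1)}$, and then $q_t\to\infty$. The identity
$\|V\|_F^2=(Q_2(V)-Q_{-1}(V))/3$ for symmetric $V$ finishes the proof. \qed

\medskip
\citet{he} write the finite limit as $N/D-\alpha$. With $\alpha=\tr(\Sigma^2)$ and
$\beta=(\tr\Sigma)^2$, their constants are
$N=u\alpha+b\beta+2ab\alpha/u+a(\alpha+\beta)$ and $D=u-2b^2/u-b$. The two forms
agree because $uD=(u-2b)(u+b)$ and $u(N-D\alpha)=(a+b)\{u\beta+(u+2b)\alpha\}$.

\subsection{Proof of Theorem~\ref{thm:np}}

Fix $x$, and write $f=F(x)$ and $v_t=\E(F_t(x)-f)^2$. By induction $\E F_t(x)=f$,
so $\E[F_{t-1}(x)(1-F_{t-1}(x))]=f(1-f)-v_{t-1}$. The binomial variance formula
and \eqref{eq:orth} give
\[
v_t=\rho v_{t-1}+\frac{w^2}nf(1-f)+\frac\rho m\big\{f(1-f)-v_{t-1}\big\}.
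\]
Integrate against $dF$, using $\int F(1-F)\,dF=1/6$. The result is the recursion
of Lemma~\ref{lem:scalar} with $\kappa=1-1/m$, $k=n/m$ and $\sigma=1/(6n)$. The
equation for $s$ becomes $(m-1)s^2+(n+1)s-n=0$, whose positive root is the stated
weight. Dividing its numerator and denominator by $m$ shows that it tends to
$w^\star$. \qed

\subsection{Proof of Corollary~\ref{cor}}

Appendix~\ref{app:glm} uses boundedness of $\Theta$ only in its last display.
Part~(1) follows because $\hth_t=\theta_t$ on $\mathcal E$ and
$n\,\E[\|\Delta_t\|^2\mathbf 1_{\mathcal E^c}]\le nr^2\PP(\mathcal E^c)\to0$.

For part~(2), apply the first argument of Step~1 to a single observation of weight
one. It shows that the third moment of $\|X^\top S(Y)-\nabla\psi_X(\theta)\|$ under
$\theta$ is bounded uniformly over $B$. Also $\sum_i(\sqrt n\,a_i)^3\to0$. If
$\theta_{t-1}$ is replaced by any deterministic sequence in $B$ tending to $\ts$,
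Lyapunov's theorem and the computation \eqref{eq:var} show that $\sqrt n\,\xi_t$
has limit law $N(0,(w^2+k\rho)\Sigma_0)$. Since $\theta_{t-1}\to\ts$ in
probability, the characteristic function of $\sqrt n\,\xi_t$ given
$\mathcal F_{t-1}$ converges in probability to that of this law. So
$\sqrt n\,\xi_t$ is asymptotically normal and asymptotically independent of
$\sqrt n\,\Delta_{t-1}$. Induction in \eqref{eq:linear} gives the stated limit for
$\sqrt n\,\Delta_t$, and $\PP(\hth_t=\theta_t)\to1$. \qed

\subsection{Proof of Proposition~\ref{prop}}

(1) Take $Y\sim N(\theta,1)$, $\Theta=[0,1]$ and $\ts=0$. Then $\sqrt n\,\hth_0$
has the law of $\min(\max(Z,0),\sqrt n)$ with $Z$ standard normal. Hence
$e_0=1/2$, whereas $\Sigma_0=1$.

\medskip\noindent
(2) Take $X=I_2$, $S(y)=(y,-y^2)$ and $\ts=0$. Use counting measure on the points
$y_l=2^{-l^2}$, $l\ge1$, with $h(y_l)=2^{-l}$. Let $\Theta$ consist of the closed
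unit ball and the points $\eta_j=(j\log2)(2/y_j,\,1/y_j^2)$, $j\ge1$. With
$z=y_l/y_j$,
\[
h(y_l)\,e^{\eta_j^\top S(y_l)}=2^{-l+jz(2-z)}.
\]
This equals $1$ for $l=j$. It is at most $2^{1-l}$ for $l\ne j$, since then
$z\ge8$ or $z\le2^{-2j-1}$. Thus $1\le e^{A(\eta_j)}\le3$, and $A$ is bounded on
$\Theta$. The statistic $S$ is bounded, so the derivatives of $A$ of each positive
order are bounded. It is not supported on a line, so the model is identifiable and
$\Sigma_0$ is nonsingular. Hence the assumptions of \citet{he} hold.

For fixed $l$, $p_{\eta_j}(y_l)\to0$ as $j\to\infty$, so minimizers always exist.
Moreover $p_{\eta_j}(y_j)\ge1/3$, while $p_\theta(y_j)=O(2^{-j})$ uniformly over
$\theta\in\Theta\setminus\{\eta_j\}$. So for all $j$ beyond some $j_0$, we have
$\hth_0=\eta_j$ whenever all $n$ observations equal $y_j$. Therefore
$\E\|\hth_0\|^2\ge\sum_{j>j_0}2^{-jn}\|\eta_j\|^2=\infty$.

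\medskip\noindent
(3) An unbounded closed convex set has a direction $v\ne0$ with
$\Theta+sv\subset\Theta$ for all $s\ge0$. Put $V=v^\top X^\top S(Y)$. The
assumption $\E\sup_{\theta\in\Theta}|A(X\theta)|<\infty$ of \citet{he} shows that
\[
\E[e^{sV}\mid X]=\exp\{\psi_X(\ts+sv)-\psi_X(\ts)\}
\]
stays bounded away from $0$ and $\infty$ as $s\to\infty$. Hence $V\le0$ and
$\PP(V=0\mid X)>0$ almost surely. Since $v^\top\Sigma_0v>0$, the set of $x$ with
$\PP(V<0\mid X=x)>0$ has positive probability. So, with positive probability, all
$n$ initial observations have covariates in this set and $V=0$. The laws
$p_\theta(\cdot\mid x)$ share their null sets, so on that event
\[
L_0(\theta+v)-L_0(\theta)=\frac1n\sum_{i=1}^n\log\E_\theta[e^V\mid X=x_{0,i}]<0
\qquad\text{for every }\theta\in\Theta.
\]
Thus $L_0$ has no minimizer with positive probability. \qed

\end{document}
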